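# Structure Learning of Similar Ising Models: A Short Proof of Corrected Sample Complexity Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the bounds of Sihag and Tajer on exactly recovering two partially identical graphs from zero-field Ising models with $p$ nodes and a known common edge weight $\lambda>0$. Their two sufficient conditions are false as stated, as a pair of 4-cycles shows. We give a short, self-contained proof of one replacement for both: if $\lambda$ times the maximum degree is at most $\zeta$, then $2\lambda^{-2}(e^{2\zeta}+1)^2\log(4p^2/\delta)$ samples per graph give error probability at most $\delta$. For maximum degree $d$, this implies their condition, with its constants, whenever $e^{2\lambda d}\le 50d$. For fixed $\delta$, large $p$, $\lambda\le1$ and $d\le\sqrt p$, both the new bound and this range are optimal up to constant factors. We also prove their necessary condition for bounded degree in full, and the one for a bounded number of edges under added hypotheses that cannot simply be dropped.**

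## I. Introduction

Structure learning is the problem of inferring the graph of a Markov random field from its samples. When two networks are known to agree on a cluster of nodes, it is natural to infer them together. Sihag and Tajer [1] study this problem for Ising models with degree at most $d$ or with at most $k$ edges. They state two sufficient and two necessary conditions on the sample size, without printing proofs. A related study by the same authors is [2], whose proofs we have not examined.

The closest earlier proofs are the single-graph arguments of Santhanam and Wainwright [3], whose bounds have the same form as those of [1]. Their sufficiency argument uses maximum likelihood over whole graphs, so it must bound the divergence between two arbitrary models and count the competing graphs. Their necessary conditions apply Fano's inequality to single edges and to cliques with one edge removed. This method is extended in [4], and we use the same two ensembles.

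Estimating one neighborhood at a time from conditional likelihoods goes back to Besag [5] and is analyzed in [6]–[8]. The interaction screening estimator [9] is efficient and allows unknown weights. Its analysis uses gradient concentration, restricted strong convexity and covariance concentration, and gives a bound proportional to $e^{6\lambda d}$. It also uses the lower bound $e^{-2\lambda d}/(d+1)$ on the eigenvalues of the covariance matrix, following an argument of Montanari. The best constant $c$ in a sample complexity $e^{c\lambda d}$ is listed in [10] as unknown, with $c\in[1,4]$.

In this paper, we prove sufficiency by combining the classical Bhattacharyya bound for a single spin with the Edwards–Sokal coupling [11]. This coupling has previously been applied to linear forms of spins in [12]. The whole argument is Section V-A. It covers both graph classes and needs no partition function estimates or graph enumeration. The decoder searches exhaustively and uses the value of $\lambda$.

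**The sufficient conditions of [1] cannot be proved at their stated strength, because they are false.** The results relate to [1] as follows.

- Theorems 1 and 2 of [1] fail in general (Proposition 1). Our Theorem 1 replaces them and implies them in the ranges given in Corollary 1.
- Theorem 3 of [1] is proved in full (Theorem 2).
- Theorem 4 of [1] also fails in general. We prove it when $\zeta\ge\lambda\sqrt k$ and $k$ is neither very small nor very large (Theorem 3).
- For the equal-weight models considered here, with $\lambda\le1$ and $d\le\sqrt p$, the correct exponent is $c=4$ (Theorem 4 and Corollary 2).

## II. Graph Model

Let $V=\{1,\dots,p\}$ and $\lambda>0$. A simple graph $\mathcal G=(V,E)$ defines the distribution

$$
f_{\mathcal G}(x)\triangleq\frac1{Z_{\mathcal G}}\exp\Big(\lambda\sum_{\{u,v\}\in E}x_ux_v\Big),\qquad x\in\{-1,1\}^p. \tag{1}
$$

Each edge is counted once, as in [3]. (Counting ordered pairs would double the coupling and only strengthen Proposition 1.) The maximum neighborhood weight of $\mathcal G$ is $\lambda$ times its maximum degree. Logarithms are natural.

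## III. Problem Formulation

### A. Graph Similarity Models

Fix $\eta\in(0,1)$ and a known set $V_c\subset V$ of size $q\triangleq\lfloor\eta p\rfloor\ge1$. Put $\bar q\triangleq p-q$. Two graphs are *$\eta$-similar* if they induce the same subgraph on $V_c$. We consider two classes of such pairs.

- **Degree-bounded class $\mathcal I_\eta^d$:** both graphs have degree at most $d$, where $1\le d<p$. For this class we set $\zeta\triangleq\lambda d$.
- **Edge-bounded class $\mathcal I_\eta^k$:** each graph has at most $k\ge1$ edges, at most $\lfloor\gamma k\rfloor$ of them inside $V_c$, and maximum neighborhood weight at most $\zeta$. Here $\zeta\ge\lambda$, $\gamma\in[0,1]$ and $\bar\gamma\triangleq1-\gamma$.

### B. Recovery Criteria

A decoder $\psi$ receives $n$ samples from each graph, all $2n$ being independent, and returns a pair in the class $\mathcal C$. Its error probability is

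$$
\mathsf P(\mathcal C)\triangleq\max_{(\mathcal G_1,\mathcal G_2)\in\mathcal C}\mathbb P[\psi\ne(\mathcal G_1,\mathcal G_2)].
$$

For $\delta\in(0,1)$, let $n^*(\mathcal C)$ be the least $n$ for which some decoder has $\mathsf P(\mathcal C)\le\delta$.

## IV. Main Results

### A. Sufficient Conditions

**Theorem 1** (Both classes). *Let $\mathcal C$ be $\mathcal I_\eta^d$ or $\mathcal I_\eta^k$. If*

$$
n\ge\frac{2(e^{2\zeta}+1)^2}{\lambda^2}\log\frac{4p^2}{\delta}, \tag{2}
$$

*then some decoder achieves $\mathsf P(\mathcal C)\le\delta$.*

For comparison, let $r\triangleq(3e^{2\zeta}+1)/\sinh^2(\lambda/4)$ and $k'\triangleq\min\{k,\binom{\bar q}2+\bar qq\}$. The conditions stated in [1, Theorems 1 and 2] are

$$
n\ge2dr\max\{B_1,2B_2\}\quad\text{for }\mathcal I_\eta^d, \tag{3}
$$

$$
n\ge r\max\{2B_3,B_4\}\quad\text{for }\mathcal I_\eta^k\text{ and large }p, \tag{4}
$$

where

$$
\begin{aligned}
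B_1&\triangleq\log\frac{4dq^2}{\delta}, &
B_2&\triangleq\log\frac{8d\bar q\big(\binom{\bar q}2+pq\big)}{\delta},\\
B_3&\triangleq2(k'+1)\log p+\log\frac1\delta, &
B_4&\triangleq2(\lfloor\gamma k\rfloor+1)\log q+\log\frac1\delta.
\end{aligned}
$$

**Corollary 1.** *Condition (3) is sufficient whenever $e^{2\lambda d}\le50d$. Condition (4) is sufficient whenever $\lambda\le2$, $e^{2\zeta}\le14k'$ and $p\ge\max\{4,1/\delta\}$.*

For large $p$, this covers the regimes in Table I of [1]. These have $\lambda\to0$, and either $\zeta$ is bounded while $d$ or $k$ grows, or the neighborhood weights tend to zero. Some restriction is unavoidable.

**Proposition 1.** *Fix $p$ and $\eta$ with $\bar q\ge4$, and fix $\delta<1/2$. For all sufficiently large $\lambda$, condition (3) is not sufficient when $d=2$, and condition (4) is not sufficient when $k=4$ and $\zeta=2\lambda$.*

The same example contradicts the known-weight bounds in Theorems 3(a) and 4(a) of the arXiv version of [3].

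### B. Necessary Conditions

The quantities in the necessary conditions of [1] are

$$
A_1\triangleq\frac{\log(q^2/8+\bar q^4/16)}{2\lambda\tanh\lambda},\qquad
A_2\triangleq\frac{e^{\lambda(d-1)}}{8\lambda d}\log\Big(\frac{qd}4+\frac{(\bar qd)^2}{16}\Big),
$$

$$
A_3\triangleq\frac{qd}{16p}\log\frac q{8d}+\frac{\bar qd}{8p}\log\frac{\bar q}{8d},
$$

$$
A_4\triangleq\frac{\log(\bar\gamma^2k^2/64+\gamma k/16)}{32\lambda\sqrt k\,e^{2\lambda}\sinh\lambda}
\Big(\sqrt\gamma\,e^{-\lambda\sqrt{\lfloor\gamma k\rfloor}}+\sqrt{\bar\gamma}\,e^{-\lambda\sqrt{\lfloor\bar\gamma k\rfloor}}\Big)^{-1}.
$$

**Theorem 2** (Class $\mathcal I_\eta^d$). *If $p\ge100$ and $n\le(1-\delta)\max\{A_1,A_2,A_3\}$, then every decoder has $\mathsf P(\mathcal I_\eta^d)\ge\delta-1/\log p$.*

**Theorem 3** (Class $\mathcal I_\eta^k$). *If $p\ge100$ and $n\le(1-\delta)A_1$, then every decoder has $\mathsf P(\mathcal I_\eta^k)\ge\delta-1/\log p$. The same holds for $n\le(1-\delta)A_4$, provided that*

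$$
\zeta\ge\lambda\sqrt k\qquad\text{and}\qquad4\log^2p\le k<\bar q^2. \tag{5}
$$

Theorem 4 of [1] does not include (5), although its discussion uses the first inequality. The remark in Section V-C shows that none of the three inequalities can simply be deleted. The hypothesis $\gamma\le\eta p/(4k)$ of [1] is not needed.

The next bound uses graphs with equal degree sequences, which are harder to distinguish than graphs differing in one edge.

**Theorem 4** (Class $\mathcal I_\eta^d$). *Let $d\ge4$ and $M\triangleq\lfloor p/(d+1)\rfloor\ge8$. If*

$$
n\le(1-\delta)\frac{e^{4\lambda(d-3)}}{2^{15}\lambda^2}\log M,
$$

*then every decoder has $\mathsf P(\mathcal I_\eta^d)\ge\delta-M^{-1/2}$.*

### C. Exact Sample Complexity

**Corollary 2.** *Fix $\delta\in(0,1)$, and let $p$ be sufficiently large in terms of $\delta$.*

1. *If $\zeta\le\zeta_0$, then both classes have $n^*=\Theta(\lambda^{-2}\log p)$, with constants depending only on $\delta$ and $\zeta_0$.*
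2. *If $\lambda\le1$ and $d\le\sqrt p$, then $n^*(\mathcal I_\eta^d)=\Theta(\lambda^{-2}e^{4\lambda d}\log p)$, with constants depending only on $\delta$. In this range, (3) is not sufficient once $e^{2\lambda d}\ge Cd$, for a constant $C=C(\delta)$.*

The first part closes the gaps of $d$ and $k$ left in [1]. It also contains Corollary 1 of [1], read with $\lambda=\Theta(1/p)$.

**Table I.** Orders of the sample size for fixed $\delta$ and large $p$.

| Class | Regime | Necessary in [1] | Sufficient in [1] | Order of $n^*$ |
|---|---|---|---|---|
| $\mathcal I_\eta^d$ | $\lambda=\Theta(1/d)$ | $d^2\log p$ | $d^3\log p$ | $d^2\log p$ |
| $\mathcal I_\eta^k$ | $\lambda=\Theta(k^{-1/2})$, $\zeta=O(1)$ | $k\log p$ | $k^2\log p$ | $k\log p$ |
| Both | $\lambda=\Theta(1/p)$, $d$ or $k$ fixed | $p^2\log p$ | $p^2\log p$ | $p^2\log p$ |
| $\mathcal I_\eta^d$ | $\lambda=1$, $d\le\sqrt p$ | $d^{-1}e^d\log p$ | $de^{2d}\log p$ (false for large $d$) | $e^{4d}\log p$ |

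## V. Proofs

### A. Proof of Theorem 1

**Lemma 1.** *If $X\sim f_{\mathcal G}$ and $\mathcal G$ has maximum neighborhood weight at most $\zeta$, then for all $c\in\mathbb R^p$,*

$$
\mathbb E\Big(\sum_vc_vX_v\Big)^2\ge e^{-2\zeta}\sum_vc_v^2.
$$

*Proof.* We use the coupling of [11]. Given $X$, keep each edge whose endpoints agree independently with probability $1-e^{-2\lambda}$, and discard all other edges. Let $F$ be the set of kept edges. Since $f_{\mathcal G}(x)$ is proportional to $e^{-2\lambda}$ raised to the number of disagreeing edges, the joint law of $(X,F)$ is proportional to

$$
(1-e^{-2\lambda})^{|F|}\,e^{-2\lambda|E\setminus F|}\;\mathbf 1\{x\text{ is constant on each component of }(V,F)\}.
$$

Given $F$, the components $K$ therefore carry independent uniform signs, so

$$
\mathbb E\Big[\Big(\sum_vc_vX_v\Big)^2\,\Big|\,F\Big]=\sum_K\Big(\sum_{v\in K}c_v\Big)^2\ge\sum_{v\text{ isolated in }F}c_v^2.
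$$

Whatever $X$ is, $v$ is isolated in $F$ with probability at least $e^{-2\lambda\deg v}\ge e^{-2\zeta}$. ∎

*The decoder.* Fix one of the two graphs and a node $u$, with true neighborhood $S$. Call $T\subseteq V\setminus\{u\}$ a candidate if $\lambda|T|\le\zeta$, and put

$$
h_T(x)\triangleq\lambda\sum_{v\in T}x_v,\qquad g_T(x)\triangleq\frac{e^{x_uh_T(x)}}{2\cosh h_T(x)}.
$$

Then $S$ is a candidate, and $g_S$ is the conditional law of $X_u$ given the other spins. Estimate $S$ by a candidate maximizing $\prod_{t=1}^ng_T(X^{(t)})$, where $X^{(t)}$ are the samples from this graph. If the $2p$ estimates describe a pair in $\mathcal C$, return it. Otherwise return any pair in $\mathcal C$.

*One wrong candidate.* By Markov's inequality, a candidate $T$ scores at least as well as $S$ with probability at most $\big(\mathbb E\sqrt{g_T/g_S}\big)^n$. Average over $X_u$ first, and write $a=h_S(X)$ and $b=h_T(X)$. The identity $\cosh a\cosh b=\cosh^2\frac{a+b}2+\sinh^2\frac{a-b}2$ gives

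$$
\sum_{x_u=\pm1}\sqrt{g_Sg_T}
=\frac{\cosh\frac{a+b}2}{\sqrt{\cosh a\cosh b}}
=\Big(1-\frac{\sinh^2\frac{a-b}2}{\cosh a\cosh b}\Big)^{1/2}
\le1-\frac{(a-b)^2}{8\cosh^2\zeta}.
$$

The last step uses $|a|,|b|\le\zeta$, $\sinh^2t\ge t^2$ and $\sqrt{1-t}\le1-t/2$. By Lemma 1, $\mathbb E(a-b)^2\ge\lambda^2e^{-2\zeta}|S\triangle T|$. Hence $T$ scores at least as well as $S$ with probability at most $z^{|S\triangle T|}$, where

$$
z\triangleq\exp\Big(-\frac{n\lambda^2e^{-2\zeta}}{8\cosh^2\zeta}\Big)
=\exp\Big(-\frac{n\lambda^2}{2(e^{2\zeta}+1)^2}\Big)\le\frac{\delta}{4p^2}.
$$

*Union bound.* Summing over $T\ne S$, the $p$ nodes and the two graphs, and using $pz\le1$, we get

$$
\mathsf P(\mathcal C)\le2p\big((1+z)^{p-1}-1\big)\le2p(e^{pz}-1)\le4p^2z\le\delta.\qquad∎
$$

### B. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Put $L=\log(4p^2/\delta)$. Both sets of hypotheses give $\lambda\le2$, so $\sinh^2(\lambda/4)\le\lambda^2/14$ and $r\ge28(e^{2\zeta}+1)/\lambda^2$. Thus $n\ge\alpha rL$ implies (2) whenever $e^{2\zeta}+1\le14\alpha$.

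For (3), note that $\bar q\big(\binom{\bar q}2+pq\big)\ge p(p-1)\ge p^2/2$. The first inequality is an equality for $\bar q=1$, and otherwise follows from $\binom{\bar q}2+pq\ge\binom p2$. So $B_2\ge L$, and we may take $\alpha=4d$.

For (4), we have $L\le4\log p$. So $2B_3\ge(k'+1)L$, and we may take $\alpha=k'+1$. ∎

*Proof of Proposition 1.* Let $\mathcal G$ and $\mathcal H$ be different 4-cycles on the same four nodes outside $V_c$, with all other nodes isolated. The pairs $(\mathcal G,\mathcal G)$ and $(\mathcal H,\mathcal H)$ belong to both classes.

Each of the 14 nonconstant configurations of the four spins has at least two disagreeing edges. Its weight is therefore at most $e^{-4\lambda}$ times that of either constant configuration. So, in both models, the four spins fail to agree with probability at most $7e^{-4\lambda}$. Conditioned on their agreement, the two models coincide.

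The two laws of the $2n$ samples are thus within $14ne^{-4\lambda}$ in total variation, and every decoder has

$$
\mathsf P\ge\tfrac12-7ne^{-4\lambda}.
$$

With $\zeta=2\lambda$, the right sides of (3) and (4) are $O(e^{7\lambda/2})$ as $\lambda\to\infty$. At the least $n$ satisfying either condition, this lower bound tends to $1/2$. ∎

### C. Proofs of the Necessary Conditions

We use one form of Fano's inequality and one estimate for cliques.

**Lemma 2.** *Suppose that $\mathcal C$ contains $M\ge8$ distinct pairs, and that some law $f_0$ satisfies $\mathrm{KL}(f_{\mathcal G}\|f_0)\le\kappa$ for every graph $\mathcal G$ in these pairs. If $n\le(1-\delta)\log M/(4\kappa)$, then every decoder has $\mathsf P(\mathcal C)\ge\delta-M^{-1/2}$.*

*Proof.* Choose one of the pairs uniformly, and let $s$ be the probability of decoding it correctly. The mutual information between the pair and the data is at most $2n\kappa$. Fano's inequality [13] gives $s\log M\le2n\kappa+H_2(s)$, where $H_2$ is the binary entropy.

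For every $t>0$, Gibbs' inequality gives $H_2(s)\le s\log t+\log(1+1/t)$. Taking $t=\sqrt M$ yields $\frac s2\log M\le2n\kappa+M^{-1/2}$. Since $\log M\ge2$, we get $s\le1-\delta+M^{-1/2}$. ∎

**Lemma 3.** *Let $\mu$ be the Ising law on a clique with $N\ge1$ nodes, let $\sigma$ be the sum of its spins, and put $y\triangleq\lambda\mathbb E_\mu|\sigma|$. Then $y\ge\lambda N-(1-1/N)\log4$.*

*Proof.* We have $\mu(x)\propto e^{\lambda\sigma^2/2}$, and each constant configuration has mass at most $1/2$. Hence

$$
\mu(x)\le\tfrac12e^{-\lambda(N^2-\sigma^2)/2}\le\tfrac12e^{-\lambda N(N-|\sigma|)/2}.
$$

The entropy of $\mu$ is at most $N\log2$, so $N\log2\ge\log2+N(\lambda N-y)/2$. ∎

Suppose a component consists of this clique and a set $W$ of further nodes, each joined to the whole clique. Summing out the clique gives

$$
\mathbb P[X_W=w]\propto\exp\Big(\lambda\sum_{\{u,v\}\in E,\ u,v\in W}w_uw_v\Big)\;\mathbb E_\mu\cosh\Big(\lambda\sigma\sum_{v\in W}w_v\Big). \tag{6}
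$$

**Ensemble 1: single edges.** Let each graph consist of one edge that is not inside $V_c$. There are $m=\bar q(p+q-1)/2\ge p-1$ such edges, and all $m^2$ pairs belong to both classes.

The divergence of such a model from the uniform law is $\lambda\tanh\lambda-\log\cosh\lambda$. Concavity of $\tanh$ gives $\log\cosh\lambda\ge\frac12\lambda\tanh\lambda$. Also, the likelihood ratio is at most 2. So Lemma 2 applies with

$$
\kappa_1\triangleq\min\{\tfrac12\lambda\tanh\lambda,\ \log2\}
$$

and threshold $T_1\triangleq\log m/(2\kappa_1)$. For $p\ge4$ we have $m^2\ge\bar q^2p^2/8\ge(q^2+\bar q^4)/8$, and hence $T_1\ge A_1$.

**Ensemble 2: cliques missing an edge.** Let $\mathcal G_0$ consist of disjoint cliques on $d+1$ nodes, with any remaining nodes isolated. Use the pairs $(\mathcal G,\mathcal G)$, where $\mathcal G$ is $\mathcal G_0$ with one edge $\{u,v\}$ removed. Put $\pi\triangleq\mathbb P_{\mathcal G}[X_u\ne X_v]$. We claim that

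$$
\pi\le\tfrac d2e^{-\lambda(d-1)}. \tag{7}
$$

For $d=1$ this is an equality. Otherwise, apply (6) with $N=d-1$ and $W=\{u,v\}$. Jensen's inequality gives

$$
\pi=\frac1{1+\mathbb E_\mu\cosh2\lambda\sigma}\le\frac1{2\cosh^2y}.
$$

By the arithmetic–geometric mean inequality and Lemma 3,

$$
\cosh^2y\ge\frac{e^{2y}}4+\frac12\ge\frac{e^y}{\sqrt2}\ge\frac{e^{\lambda N}}{\sqrt2\cdot4^{1-1/N}}\ge\frac{e^{\lambda N}}{N+1}.
$$

The last step is checked directly for $N\le4$, and follows from $4\sqrt2<6$ for $N\ge5$. This proves (7).

Restoring the edge multiplies the weight of $\{x_u\ne x_v\}$ by $e^{-2\lambda}$ relative to its complement. Therefore

$$
\begin{aligned}
\mathrm{KL}(f_{\mathcal G}\|f_{\mathcal G_0})
&=2\lambda\pi+\log\big(1-(1-e^{-2\lambda})\pi\big)\\
&\le(2\lambda-1+e^{-2\lambda})\pi\\
&\le\min\{\lambda,\lambda^2\}\,d\,e^{-\lambda(d-1)}.
\end{aligned}
$$

If $\mathcal G_0$ has $M\ge8$ edges and the pairs lie in $\mathcal C$, Lemma 2 applies with threshold

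$$
T_2\triangleq\frac{e^{\lambda(d-1)}\log M}{4d\min\{\lambda,\lambda^2\}}.
$$

*Proof of Theorem 2.* Use $\lfloor p/(d+1)\rfloor$ cliques in Ensemble 2, so that $M\ge pd/4$. For $p\ge100$, both ensembles contain at least $p/4\ge\log^2p$ pairs. By Lemma 2, it suffices to show that $A_1,A_2,A_3\le\max\{T_1,T_2\}$.

We already have $A_1\le T_1$. Since $qd/4+(\bar qd)^2/16\le(pd/4)^2\le M^2$, we have $A_2\le T_2$.

Finally, $A_3\le\frac d8\log\frac p8$. If $\kappa_1\le4/d$, this is at most $T_1$. Otherwise $\lambda^2d>8$ and $d\ge6$, so

$$
e^{\lambda(d-1)}\ge\tfrac16(5\lambda d/6)^3\ge\lambda d^2/2.
$$

This gives $T_2\ge\frac d8\log M\ge A_3$. ∎

*Proof of Theorem 3.* Ensemble 1 gives the first statement. For the second, put $d=\lfloor\sqrt k\rfloor$ and use Ensemble 2 with a single clique outside $V_c$.

By (5), the clique fits and $\lambda d\le\zeta$. Its number of edges $M=\binom{d+1}2$ satisfies $\log^2p\le k/4\le M\le k$. So the pairs lie in $\mathcal I_\eta^k$, and $M^{-1/2}\le1/\log p$.

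In $A_4$, the argument of the logarithm is at most $k^2/16\le M^2$. Since $\sqrt\gamma+\sqrt{\bar\gamma}\ge1$, the sum in parentheses is at least $e^{-\lambda(d+1)}$. Using $\sinh\lambda\ge\lambda$, we get

$$
A_4\le\frac{e^{\lambda(d-1)}\log M}{16\lambda^2d}\le T_2.\qquad∎
$$

**Remark.** The following examples, all with $\gamma=0$, show that no inequality in (5) can simply be deleted.

1. Take $\lambda=\zeta=1$, $k=\lfloor\bar q^2/2\rfloor$ and $p\to\infty$. Then $A_4$ is exponential in $p$, while $O(\log p)$ samples suffice by Theorem 1.
2. Fix $p$, take $\lambda=1$ and $\zeta=\sqrt k$, and let $k\to\infty$. Then $A_4\to\infty$, while the class eventually stops changing.
3. Take $k=16$ and $\zeta=16\lambda$. Fix a large $p$ and then a large $n$, and let $\lambda\to\infty$, so that $A_4\to\infty$. In the limit, each sample assigns independent uniform signs to the components. Half of the samples therefore identify the isolated nodes of both graphs with probability at least $1/2$. Guess the edges among the at most 32 other nodes of each graph, using the remaining samples of an isolated node as coin flips. This succeeds with probability at least $2^{-993}$, independently of $p$. That contradicts $\mathsf P\ge\delta-1/\log p$ for $\delta$ close to 1 and $p$ large.

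*Proof of Theorem 4.* Form $M$ disjoint blocks. Each consists of a clique on $N=d-3$ nodes and a set $W$ of four nodes joined to the whole clique. Label the nodes of $W$ by $1,2,3,4$.

In $\mathcal G_0$, each set $W$ carries the edges $12$ and $34$. In $\mathcal G_j$, these are replaced in block $j$ by $13$ and $24$. All degrees are at most $d$, and we use the pairs $(\mathcal G_j,\mathcal G_j)$.

The graphs are isomorphic, so their partition functions agree. In the coordinates of block $j$,

$$
\log\frac{f_{\mathcal G_j}(x)}{f_{\mathcal G_0}(x)}=\lambda(x_1-x_4)(x_3-x_2).
$$

This equals $4\lambda$ when $x_W=\pm(1,-1,1,-1)$, equals $-4\lambda$ when $x_W=\pm(1,1,-1,-1)$, and vanishes otherwise.

Let $\rho$ be the probability of the first event under $\mathcal G_j$. By (6), the second has probability $e^{-4\lambda}\rho$. Comparing in (6) with the two constant configurations of $W$, and using Jensen's inequality and Lemma 3, we get

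$$
\rho\le\frac1{\mathbb E_\mu\cosh4\lambda\sigma}\le2e^{-4y}\le2^9e^{-4\lambda N}.
$$

Thus

$$
\mathrm{KL}(f_{\mathcal G_j}\|f_{\mathcal G_0})=4\lambda(1-e^{-4\lambda})\rho\le2^{13}\lambda^2e^{-4\lambda(d-3)},
$$

and Lemma 2 completes the proof. ∎

### D. Proof of Corollary 2

Theorem 1 gives the upper bounds. For the lower bounds, apply Theorems 2–4 with $(1+\delta)/2$ in place of $\delta$, so that the resulting error probability exceeds $\delta$ for large $p$.

Since $\max\{q,\bar q\}\ge p/2$, we have $A_1\ge\log p/(2\lambda^2)$ for $p\ge100$. This proves part 1, and also the order in part 2 when $d\le3$. For $4\le d\le\sqrt p$, use Theorem 4 with $\log M\ge\frac13\log p$ and $e^{-12\lambda}\ge e^{-12}$.

Finally, the right side of (3) is $O(d\lambda^{-2}e^{2\lambda d}\log p)$. The least $n$ satisfying (3) is therefore smaller than $n^*$ once $e^{2\lambda d}/d$ exceeds a constant depending on $\delta$. ∎

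## VI. Conclusion

A Bhattacharyya bound for one spin and a covariance bound give a single sufficient condition for both classes of similar Ising models. It corrects the sufficient conditions of [1] and is optimal up to constants in the regimes of Corollary 2. The decoder estimates the two graphs separately, so in those regimes the shared subgraph improves the worst-case sample complexity by at most a constant factor. We have not determined that factor, the additive saving discussed in [1], or the sharp order for $\mathcal I_\eta^k$ when $\zeta$ is unbounded.

## References

[1] S. Sihag and A. Tajer, "Structure learning of similar Ising models: Information-theoretic bounds," in *Proc. IEEE International Symposium on Information Theory*, 2019.

[2] S. Sihag and A. Tajer, "Structure learning with side information: Sample complexity," in *Proc. Advances in Neural Information Processing Systems*, 2019.

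[3] N. P. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Transactions on Information Theory*, vol. 58, no. 7, pp. 4117–4134, 2012. arXiv:0905.2639.

[4] K. Shanmugam, R. Tandon, A. G. Dimakis, and P. Ravikumar, "On the information theoretic limits of learning Ising models," in *Proc. Advances in Neural Information Processing Systems*, 2014. arXiv:1411.1434.

[5] J. Besag, "Statistical analysis of non-lattice data," *The Statistician*, vol. 24, no. 3, pp. 179–195, 1975.

[6] I. Csiszár and Z. Talata, "Consistent estimation of the basic neighborhood of Markov random fields," *The Annals of Statistics*, vol. 34, no. 1, pp. 123–145, 2006.

[7] P. Ravikumar, M. J. Wainwright, and J. D. Lafferty, "High-dimensional Ising model selection using $\ell_1$-regularized logistic regression," *The Annals of Statistics*, vol. 38, no. 3, pp. 1287–1319, 2010.

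[8] R. F. Barber and M. Drton, "High-dimensional Ising model selection with Bayesian information criteria," arXiv:1403.3374.

[9] M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov, "Interaction screening: Efficient and sample-optimal learning of Ising models," arXiv:1605.07252.

[10] A. Y. Lokhov, M. Vuffray, S. Misra, and M. Chertkov, "Optimal structure and parameter learning of Ising models," arXiv:1612.05024.

[11] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Physical Review D*, vol. 38, pp. 2009–2012, 1988.

[12] Y. Chang, "Littlewood–Offord problems for Ising models," arXiv:2408.05720.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
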